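# A Matrix-Free Finite Precision Algorithm for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a semidefinite program, SDP, of order $n$ with many constraints, high accuracy solvers spend most of their time on a dense $m\times m$ Schur complement. Matrix-free methods avoid this matrix. However, their convergence guarantees in finite precision depend on condition numbers, which blow up on degenerate problems.

We give a randomized matrix-free interior-point method and bound its cost in bit operations. We assume integer data, $m\le n^2$, and a known bound on some primal-dual optimal solution with zero duality gap. No constraint qualification, nondegeneracy or strict complementarity is needed. Up to polylogarithmic factors, the expected cost of the whole algorithm is that of $m+n$ products with a Schur complement, all on short integers. In particular, the Lovász theta number of any graph on $n$ nodes is found to accuracy $\epsilon$ in $n^{\omega+2}\log^{O(1)}(n/\epsilon)$ expected bit operations, where $\omega$ is an admissible matrix multiplication exponent. The main tool is a black box linear solver that, after $O(m)$ products, handles each new right-hand side with as few as $O(\sqrt m)$ products while storing only $O(\sqrt m)$ vectors.

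## 1 Introduction

We show that an entire SDP can be solved, in finite precision, for roughly what conjugate gradients needs for a single Newton equation in exact arithmetic.

Doan, Kruk and Wolkowicz [6] seek an SDP algorithm that is matrix-free, exploits sparsity, and attains high accuracy in finite precision. Their main application is the Lovász theta problem with about $n^2/4$ constraints. Their analysis is local and needs a full rank Jacobian. The number of inner iterations is not bounded, and on almost all of their instances without strict complementarity the inner solver reaches its iteration limit.

We meet the three goals with a worst-case guarantee. The method does not use the Gauss-Newton direction. It changes its linear system only logarithmically often, and it solves each system many times by integer lifting.

### 1.1 Motivation and Central Problem

Let $\mathcal S^n$ be the symmetric matrices with the trace inner product, and let $\mathcal A(X)=(A_i\cdot X)_{i=1}^m$. Unmarked norms are Euclidean (Frobenius for matrices). We consider

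$$\text{(PSDP)}\qquad p^*=\min\{C\cdot X:\ \mathcal A(X)=b,\ X\succeq0\},$$

$$\text{(DSDP)}\qquad \max\{b^Ty:\ \mathcal A^*(y)+Z=C,\ Z\succeq0\},$$

and the unsymmetrized optimality conditions

$$F(X,y,Z):=\big(\mathcal A^*(y)+Z-C,\ \ \mathcal A(X)-b,\ \ ZX\big)=0. \tag{1.1}$$

The data are integers of absolute value at most $h$, where $h\ge1$. We take $1\le m\le n^2$, and $N$ is the total number of nonzeros in the $A_i$. The $A_i$ may be linearly dependent.

**Assumption (A).** We are given an integer $\rho\ge1$ such that (1.1) has a solution with $X^*,Z^*\succeq0$, $\operatorname{trace}X^*\le\rho$ and $\|y^*\|\le\rho$.

For $0<\epsilon<1$ put $L=\lceil\log_2(2nh\rho/\epsilon)\rceil$. The notation $\tilde O$ hides a fixed power of $L$. Let $\omega\le3$ be any constant larger than the exponent of matrix multiplication. That exponent is the same over $\mathbb Q$ and $\mathbb C$ [2]. By recursion on a fixed rational bilinear algorithm, $n\times n$ matrices of $O(L)$-bit integers can be multiplied exactly in $\tilde O(n^\omega)$ bit operations and $\tilde O(n^2)$ bits of storage. One may take $\omega=2.372$ by [1], and any $\omega>9/4$ by the preprint [16].

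**Theorem 1.** *Under Assumption (A), a Las Vegas algorithm returns rational $X,Z\succ0$ and $y$ with*

$$\|F(X,y,Z)\|\le\epsilon,\qquad |C\cdot X-p^*|\le\epsilon,\qquad |b^Ty-p^*|\le\epsilon .$$

*In expectation it uses*

1. *$O((m+n)L)$ exact evaluations of $\mathcal A$ and $\mathcal A^*$ at arguments with $O(L)$-bit integer entries, which is its only access to $\mathcal A$;*
2. *$O(mL+nL^2)$ products of $n\times n$ matrices with $O(L)$-bit integer entries;*
3. *$\tilde O((m+n)n^2)$ other bit operations.*

*Thus the expected cost is $\tilde O\big((m+n)(N+n^\omega)\big)$ bit operations. The working storage is $\tilde O((m+n)n)$ bits.*

For sparse problems with $m=\Theta(n^2)$ and $N=O(n^\omega)$, the cost is $\tilde O(n^{\omega+2})$. This is less than the $n^{2\omega}$ operations of one dense factorization of the Schur complement. The best published bounds that we know in this regime have exponent $\max\{2\omega,9/2\}$ [10, 20], and they count real arithmetic at unit cost. Cutting plane methods take $\tilde O(m(N+n^\omega)+m^3)$ operations [14], so Theorem 1 removes the term $m^3$. Polynomial bit complexity of an interior-point method is proved in [4]. For low-rank problems under regularity assumptions, a well-conditioned iterative method is given in [3].

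Counting bits matters here. Conjugate gradients terminates in $m$ steps in exact arithmetic, but this property is lost with short numbers. Even for one sparse linear system, dense elimination was first beaten in bit complexity by Peng and Vempala [18]. The exact arithmetic count was matched only recently, by Kelner [13]. Calling such a solver at each of $\tilde O(\sqrt n)$ interior-point steps gives the exponent $\omega+5/2$, which exceeds $2\omega$ when $\omega<5/2$. We therefore need a finite precision solver whose work can be reused. It is given in Theorem 2.

Several ingredients are borrowed. Lifting is due to Dixon [5], and the idea of applying it to a nearby matrix congruent to the identity is Kelner's [13]. Over a field, with exact operations, reusable black box inverses appear in [7]. Baby steps and giant steps for Krylov sequences are used in [12]. Random perturbations are used to control Smith forms in [8], and the structure of the adjugate modulo the determinant is exploited in [21]. Our outer iteration alternates a first-order method with rescaling, as in projection and rescaling methods [17].

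### 1.2 Outline

Section 2 presents the method. Sections 2.1 to 2.4 reduce the SDP to $O(L)$ linear systems, each with $O(n)$ successive right-hand sides. Section 2.5 gives the linear solver, and Section 2.6 proves Theorem 1. Section 3 treats the Lovász theta function. Comparisons and concluding remarks are in Section 4.

## 2 Long-Step Method

### 2.1 Matrix-Free Formulation

We eliminate the linear constraints with a quadratic penalty, whose weights are absorbed into the data in Section 2.2. The gradient of $C\cdot X+\frac12\|\mathcal A(X)-b\|^2$ is

$$Z(X):=C+\mathcal A^*(\mathcal A(X)-b).$$

It satisfies

$$(X-X')\cdot(Z(X)-Z(X'))=\|\mathcal A(X-X')\|^2\ge0. \tag{2.1}$$

We store the iterate as $X=GG^T$, with $G$ square. For $t>0$, call $(G,t)$ *admissible* if

$$S:=t^{-2}G^TZ(GG^T)G\quad\text{satisfies}\quad S\succeq I,\quad \operatorname{trace}S\le128n .$$

Then $X\succ0$, $Z(X)\succeq t^2X^{-1}$ and $X\cdot Z(X)\le128nt^2$. This is a version of the usual wide neighborhood of the central path.

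Fix an admissible pair, and define

$$\mathcal B(U):=t^{-1}\mathcal A(GUG^T),\qquad \mathcal P:=(\mathcal I+\mathcal B^*\mathcal B)^{-1}.$$

For $D\in\mathcal S^n$ put $U=\mathcal PD$ and $V=D-U=\mathcal B^*\mathcal BU$. The affine bijection $X(D):=G(I+U)G^T$ satisfies

$$t^{-2}G^TZ(X(D))G=S+V,\qquad \|D\|^2=\|U\|^2+\|V\|^2+2\|\mathcal BU\|^2, \tag{2.2}$$

$$t^{-2}X(D)\cdot Z(X(D))=\ell(D)+\|\mathcal BU\|^2,\qquad \ell(D):=\operatorname{trace}S+S\cdot U+\operatorname{trace}V. \tag{2.3}$$

We have $\mathcal P=\mathcal I-\mathcal B^*(I+\mathcal B\mathcal B^*)^{-1}\mathcal B$. So applying $\mathcal P$ requires one solve with the regularized Schur complement, which is available as the operator

$$t^2(I+\mathcal B\mathcal B^*)y=t^2y+\mathcal A\big(X\mathcal A^*(y)X\big),\qquad X=GG^T. \tag{2.4}$$

### 2.2 Algorithm Initialization

Let $\tau=\rho+1$, and let $\sigma\ge1$ be a power of two. Let $\kappa\ge1$ be the least power of two with

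$$\kappa^2\ge2\|C+\sigma^2\mathcal A^*(\tau^2\mathcal A(I)-b)\|.$$

For $\hat X\in\mathcal S^{n+1}$, write $X$ for its leading block of order $n$. We apply Section 2.1 to the integer data

$$\hat{\mathcal A}(\hat X)=(\sigma\mathcal A(X),\ \kappa\operatorname{trace}\hat X),\qquad \hat b=(\sigma b,\ \kappa\tau),\qquad \hat C=\operatorname{Diag}(C,0).$$

The gradient at $\hat X$ is $\hat Z=\operatorname{Diag}(Z,\zeta)$, where

$$r=\mathcal A(X)-b,\quad y=-\sigma^2r,\quad \zeta=\kappa^2(\operatorname{trace}\hat X-\tau),\quad Z=C-\mathcal A^*(y)+\zeta I. \tag{2.5}$$

Put $t_{\rm end}=\sigma^{-1}(128(n+1))^{-1/2}$.

**Lemma 1.** *Suppose (A) holds, and let $\sigma=2^{cL}$ for a sufficiently large absolute integer $c$.*

1. *The pair $(\tau I,t_0)$ is admissible for an explicit power of two $t_0$ with $1\le t_0\le2^{O(L)}$.*
2. *If $(G,t)$ is admissible and $t_{\rm end}/2\le t\le t_0$, then $\|G\|,\|G^{-1}\|\le2^{O(L)}$.*
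3. *If $(G,t)$ is admissible and $t\le t_{\rm end}$, then the triple $(X,y,Z)$ obtained from $\hat X=GG^T$ has the properties required in Theorem 1.*

*Proof.* At $\hat X_0=\tau^2I$ we have $\zeta_0\ge\kappa^2$, so $\frac12\zeta_0I\preceq\hat Z_0\preceq\frac32\zeta_0I$. Let $t_0$ be the largest power of two with $t_0^2\le\tau^2\zeta_0/2$. Then $I\preceq S\preceq12I$, which proves Item 1.

For Item 2, (2.1) gives

$$\hat X\cdot\hat Z_0\le\hat X\cdot\hat Z+\hat X_0\cdot\hat Z_0\le256(n+1)t_0^2.$$

Since $\hat Z_0\succeq t_0^2\tau^{-2}I$, we get $\operatorname{trace}\hat X\le256(n+1)\tau^2$. Hence $\|\hat Z\|\le2^{O(L)}$, and $\hat X\succeq t^2\hat Z^{-1}\succeq2^{-O(L)}I$.

For Item 3, put $\hat X^*=\operatorname{Diag}(X^*,\tau-\operatorname{trace}X^*)$ and $\hat Z^*=\operatorname{Diag}(Z^*,0)$. We have $\hat X,\hat Z\succ0$, and so $\hat X^*\cdot\hat Z\ge\zeta>0$. Therefore

$$\sigma^2\|r\|^2+r^Ty^*+\zeta^2/\kappa^2=(\hat X-\hat X^*)\cdot(\hat Z-\hat Z^*)\le\sigma^{-2}-\zeta .$$

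Since $|r^Ty^*|\le\frac12\sigma^2\|r\|^2+\frac12\rho^2\sigma^{-2}$, this gives $\zeta+\frac12\sigma^2\|r\|^2\le2\rho^2\sigma^{-2}$. Thus

$$\|r\|\le2\rho\sigma^{-2},\qquad\|y\|\le2\rho,\qquad\zeta\le2\rho^2\sigma^{-2},\qquad X\cdot Z\le\sigma^{-2}.$$

By (2.5), $\|X\|$ and $\|Z\|$ are at most $2^{O(L)}$, with a constant independent of $c$. We also have $\|ZX\|^2\le\|Z\|\|X\|\,(X\cdot Z)$, and

$$p^*-\rho\|r\|\le C\cdot X\le b^Ty+X\cdot Z+\|y\|\|r\|,\qquad b^Ty\le p^*+\rho\zeta .$$

So every error in Theorem 1 is at most $2^{O(L)}/\sigma$, again with a constant independent of $c$. Take $c$ large. ∎

For the rest of Section 2 we use the enlarged data and drop the hats. In particular, $m\ge2$.

### 2.3 Conditioning of the Long-Step Problem

We would like to reduce $t$ by a constant factor while keeping $\mathcal P$ fixed. The next iterate need not be close to the central path. It only has to be admissible, and this is a convex condition on $D$. Define an affine map and a closed convex set by

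$$\Gamma(D)=\begin{bmatrix}I+U&I\\ I&S+V\end{bmatrix},\qquad \Phi(D)=\Big(\Gamma(D),\ \frac{\ell(D)}{129n},\ \mathcal BU\Big),$$

$$\mathcal K=\{\Gamma\in\mathcal S^{2n}:\Gamma\succeq\tfrac34I\}\times(-\infty,\tfrac{100}{129}]\times\{u\in\mathbb R^m:\|u\|\le3\sqrt n\}.$$

Let $\delta(D)=\operatorname{dist}(\Phi(D),\mathcal K)$ and $f=\delta^2/2$. The constants in the next result do not depend on the data.

**Proposition 1.** *Let $(G,t)$ be admissible.*

1. *The function $\delta$ is $\sqrt2$-Lipschitz, and $f$ is convex with a $2$-Lipschitz gradient.*
2. *There is $D^*$ with $\delta(D^*)=0$ and $\|D^*\|\le69n$.*
3. *If $\delta(D)\le1/200$, then $X(D)\succ0$, and $(G_+,15t/16)$ is admissible for every square $G_+$ with $G_+G_+^T=X(D)$.*

*Proof.* By (2.2) and the bound $|S\cdot U+\operatorname{trace}V|\le129n\|D\|$, the linear part $\Phi'$ of $\Phi$ has operator norm at most $\sqrt2$. Half the squared distance to a closed convex set is convex and has a $1$-Lipschitz gradient. This proves Item 1, and gives

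$$\nabla f(D)=\Phi'^*\big(\Phi(D)-\operatorname{proj}_{\mathcal K}\Phi(D)\big). \tag{2.6}$$

For Item 2, minimize $C\cdot X+\frac12\|\mathcal A(X)-b\|^2-16t^2\log\det X$ over $X\succ0$. The quadratic part lies above its tangent at $GG^T$, whose slope is positive definite. So the minimum is attained, at some $X(D_c)$. Put $X_c=I+U_c$ and $Z_c=S+V_c$. Stationarity says $Z_c=16X_c^{-1}$. Since $S\succeq I$,

$$0\le\|\mathcal BU_c\|^2=(X_c-I)\cdot(Z_c-S)\le144n-\operatorname{trace}(X_c+Z_c).$$

It follows that $\|\mathcal BU_c\|\le12\sqrt n$ and $\|D_c\|=\|X_c+Z_c-I-S\|\le273n$. By (2.3), $\ell(D_c)\le16n$.

Take $D^*=D_c/4$. Then $\|\mathcal BU^*\|\le3\sqrt n$ and $\ell(D^*)\le\frac34\cdot128n+4n=100n$. Moreover,

$$\Gamma(D^*)=\frac34\begin{bmatrix}I&0\\0&S\end{bmatrix}+\frac14\begin{bmatrix}X_c&4I\\4I&16X_c^{-1}\end{bmatrix}\succeq\frac34I .$$

For Item 3, we have $\Gamma(D)\succ0$. Thus $I+U\succ0$ and $S+V\succeq(I+U)^{-1}$. By (2.2), $Z(X(D))\succeq t^2X(D)^{-1}$. By (2.3),

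$$t^{-2}X(D)\cdot Z(X(D))\le100n+\tfrac{129}{200}n+\big(3\sqrt n+\tfrac1{200}\big)^2\le110n<128n\big(\tfrac{15}{16}\big)^2 .$$

These two inequalities give admissibility. ∎

### 2.4 Convergence

We minimize $f$ by Nesterov's accelerated method [15]. The treatment of errors is standard, see [19]. We include it because we also need a bound on the iterates. Let $K=80000n$, $\theta_k=2/(k+2)$ and $D_0=W_0=0$. For $0\le k<K$ set

$$\begin{aligned}Y_k&=(1-\theta_k)D_k+\theta_kW_k,\\ D_{k+1}&=Y_k-\tfrac12\nabla f(Y_k)+e_k,\\ W_{k+1}&=D_k+\theta_k^{-1}(D_{k+1}-D_k).\end{aligned} \tag{2.7}$$

Here $e_k\in\mathcal S^n$ collects all rounding and solver errors.

**Lemma 2.** *If $\|e_k\|\le(K+1)^{-2}$ for all $k$, then $\delta(D_K)\le1/400$, and all iterates have norm $O(n)$.*

*Proof.* By convexity and smoothness, every $Q\in\mathcal S^n$ satisfies

$$f(D_{k+1})\le f(Q)+\nabla f(Y_k)\cdot(D_{k+1}-Q)+\|D_{k+1}-Y_k\|^2.$$

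Substituting $\nabla f(Y_k)=2(Y_k-D_{k+1}+e_k)$ yields

$$f(D_{k+1})\le f(Q)+\|Y_k-Q\|^2-\|D_{k+1}-Q\|^2+2e_k\cdot(D_{k+1}-Q).$$

Take $Q=(1-\theta_k)D_k+\theta_kD^*$. Then $f(Q)\le(1-\theta_k)f(D_k)$, $Y_k-Q=\theta_k(W_k-D^*)$ and $D_{k+1}-Q=\theta_k(W_{k+1}-D^*)$. Put

$$a_0=\|D^*\|,\qquad a_k=\big(\tfrac14(k+1)^2f(D_k)+\|W_k-D^*\|^2\big)^{1/2}\quad(k\ge1).$$

Dividing by $\theta_k^2$ gives $a_{k+1}^2\le a_k^2+(k+2)\|e_k\|a_{k+1}$. Hence $a_{k+1}\le a_k+(k+2)\|e_k\|$, and so $a_k\le70n$ for $k\le K$. Therefore $\delta(D_K)\le\sqrt8\cdot70n/(K+1)\le1/400$. The $W_k$ have norm $O(n)$, and $D_k$ and $Y_k$ are convex combinations of them. ∎

### 2.5 Presolve and Repeated Solves

Iteration (2.7) needs $O(n)$ solves with the fixed operator (2.4). Each right-hand side depends on the earlier answers, so the solves cannot be done as one block. The following result is independent of SDP.

**Theorem 2.** *Let $m\ge2$, $1\le s\le m$ and $R=2^p\ge\max\{m+3,2^{10}\}$. Let $H$ be a symmetric integer matrix of order $m$ with $I\preceq H\preceq RI$. Suppose $H$ is available through exact products with vectors of $O(p)$-bit integers.*

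*There is a randomized presolve that uses $O(m)$ products and $m^2p^{O(1)}$ other bit operations, and stores $O(smp)$ bits. With probability at least $1/2$, the stored data have the following property. For every $g\in\mathbb Z^m$ with $\|g\|_\infty\le R$, a dyadic vector $x$ with $\|Hx-g\|\le1/R$ is computed using*

1. *$O(m/s)$ products with $H$;*
2. *two products of matrices of $O(p)$-bit integers, each with dimensions $m$, $O(s)$, $O(m/s)$ in some order;*
3. *$mp^{O(1)}$ other bit operations.*

The idea is to replace $H$ by a scaled perturbation $M$ for which the group $\mathbb Z^m/M\mathbb Z^m$ is cyclic. We locate a large multiple of $g$ in this group, and we find a short vector in the same class. Their difference is $Mz$ for an integer vector $z$, which is the scaled approximate solution.

Let $\Delta$ be the sum of a Hankel matrix $(\eta_{i+j})$ and a symmetric tridiagonal matrix. Their defining entries are independent and uniform on $\{0,\dots,R^6-1\}$. Put

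$$M:=R^{13}H+R\Delta+I .$$

Since $\|\Delta\|_2\le(m+3)R^6\le R^7$, every outcome satisfies

$$M\equiv I\pmod R,\quad \|R^{-13}M-H\|_2\le2R^{-5},\quad M\succeq\tfrac12R^{13}I,\quad \|M\|_2\le\|M\|_\infty\le\tfrac12R^{15}. \tag{2.8}$$

All minors of $M$ are at most $R^{15m}$ in absolute value. By fast convolution, a product with $M$ costs one product with $H$ and $mp^{O(1)}$ bit operations. Let $d_j>0$ be the leading principal minor of order $j$, with $d_0=1$.

**Lemma 3.** *With probability at least $1/2$, $\gcd(d_{m-1},d_m)=1$.*

*Proof.* All $d_j$ are odd. We bound the probability that some odd prime $q$ divides both $d_{m-1}$ and $d_m$. Each random entry lies in a given class modulo $q$ with probability at most $1/q+R^{-6}$.

(i) *Primes $q\le R^4$.* If $q$ divides both minors, then $Mx=0$ for some nonzero $x\in\mathbb F_q^m$ with $x_m=0$. This is clear if the nullity is at least two. If the kernel is spanned by one vector $x$, then the adjugate is a nonzero multiple of $xx^T$. Its last diagonal entry is $d_{m-1}=0$, so $x_m=0$.

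Fix a nonzero $x$, and let $k$ be its last nonzero position. Equation $i$ of $Mx=0$ contains $\eta_{i+k}$ with the nonzero coefficient $Rx_k$, and no earlier equation contains $\eta_{i+k}$. Thus

$$\Pr(Mx=0)\le(1/q+R^{-6})^m\le1.01\,q^{-m}.$$

The hyperplane $x_m=0$ contains fewer than $q^{m-1}/(q-1)$ lines through the origin. So these primes contribute at most

$$1.01\sum_{k\ge3,\ k\text{ odd}}\frac1{k(k-1)}=1.01(1-\ln2)<0.32 .$$

(ii) *Primes $q>R^4$.* Let $j$ be least such that $q$ divides $d_{j-1}$ and $d_j$. Then $j\ge2$ and $q\nmid d_{j-2}$. Let $o_j$ be the minor on rows $1,\dots,j-1$ and columns $1,\dots,j-2,j$. Let $d_j'$ be the principal minor on $1,\dots,j-2,j$. Sylvester's identity

$$d_jd_{j-2}=d_{j-1}d_j'-o_j^2$$

shows that $q\mid o_j$.

Now fix $j$. The minor $o_j$ is affine in the tridiagonal entry at $(j-1,j)$, with slope $Rd_{j-2}\ne0$. Hence $\Pr(o_j=0)\le R^{-6}$.

Next condition on all random entries except the tridiagonal entry at $(j-1,j-1)$. This fixes $o_j$ and $d_{j-2}$. If $o_j\neq0$, it has at most $15mp$ prime divisors. The minor $d_{j-1}$ is affine in the remaining entry, with slope $Rd_{j-2}$. So each such divisor $q>R^4$ with $q\nmid d_{j-2}$ divides $d_{j-1}$ with probability at most $2R^{-4}$. Summing over $j$, the large primes contribute at most $m(R^{-6}+30mpR^{-4})<0.01$. ∎

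*Proof of Theorem 2.* Assume the event in Lemma 3. Write $a=d_{m-1}$ and $d=d_m$. Let $v$ be the last unit vector, and define

$$\varphi(r):=v^T\operatorname{adj}(M)\,r,\qquad r\in\mathbb Z^m.$$

Since $\varphi(v)=a$ is a unit modulo $d$, the kernel of $\varphi$ modulo $d$ has index $d$. It contains $M\mathbb Z^m$, which also has index $d$. Thus

$$\varphi(r)\equiv0\pmod d\iff r\in M\mathbb Z^m. \tag{2.9}$$

For $r\in\mathbb Z^m$, let $\xi(r)\in\{0,\dots,R-1\}^m$ be its residue modulo $R$. The lifting step and its accumulated digits are

$$T(r):=\frac{r-M\xi(r)}R\in\mathbb Z^m,\qquad \Xi_k(r):=\sum_{j=0}^{k-1}R^j\xi(T^j(r)).$$

One step costs one product with $M$. From the definitions and (2.8),

$$r=M\,\Xi_k(r)+R^kT^k(r), \tag{2.10}$$

$$\varphi(T(r))\equiv R^{-1}\varphi(r)\pmod d,\qquad \|T(r)\|_\infty\le\|r\|_\infty/R+\tfrac12R^{15}. \tag{2.11}$$

In particular, lifted vectors keep $O(p)$-bit entries.

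*Presolve.* Put $\beta=\lceil31m/s\rceil$ and $J=s\beta\le32m$. Apply $J$ lifting steps to $v$. Keep only the checkpoints

$$v_i:=T^{i\beta}(v),\qquad i=0,\dots,s,$$

and the integer $u=v^T\Xi_J(v)$. By (2.11), $\|v_i\|_\infty\le R^{15}$. Multiplying (2.10) for $v$ by $g^T\operatorname{adj}(M)$ gives, for every $g\in\mathbb Z^m$,

$$\varphi(g)\equiv d\,g^T\Xi_J(v)\pmod{R^J}. \tag{2.12}$$

In particular, $a\equiv du\pmod{R^J}$. Rational reconstruction recovers a reduced fraction whose numerator and denominator are at most $B$ from its residue modulo a number larger than $2B^2$, in time nearly linear in the length of that number [22]. With $B=R^{15m}$ we obtain $a$ and $d$. We store them, together with $a^{-1}R^{J+19}\bmod d$.

*Step 1: find $\varphi(g)$.* Put $u_i=g^T\Xi_\beta(v_i)$ for $0\le i<s$. Then $g^T\Xi_J(v)=\sum_iR^{i\beta}u_i$. The vectors $\Xi_\beta(v_i)$ were not stored. However, $M\,\Xi_\beta(v_i)=v_i-R^\beta v_{i+1}$. Applying (2.10) to $g$ and using the symmetry of $M$, we get

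$$u_i\equiv\Xi_{\beta+3}(g)^T(v_i-R^\beta v_{i+1})\pmod{R^{\beta+3}}.$$

Since $|u_i|\le R^{\beta+2}$, this congruence determines $u_i$.

So we apply $\beta+3$ lifting steps to $g$. We multiply the $(s+1)\times m$ matrix of checkpoints by the $m\times(\beta+3)$ matrix of digit vectors. The product has $O(m)$ entries of $O(p)$ bits. Shifts and additions then give all the $u_i$, and hence $g^T\Xi_J(v)$, in $mp^{O(1)}$ bit operations. Since $|\varphi(g)|=d\,|v^TM^{-1}g|<d<R^J/2$, congruence (2.12) determines $\varphi(g)$.

*Step 2: find a short vector congruent to $R^{19}g$.* Let $c\in[0,d)$ be the residue of $a^{-1}R^{J+19}\varphi(g)$ modulo $d$. Write $c=\sum_{j=1}^Jc_jR^{J-j}$, with $0\le c_j<R$. One matrix product, of dimensions $m\times s\times\beta$, gives

$$w_l:=\sum_{i=0}^{s-1}c_{i\beta+l}\,v_i,\qquad l=1,\dots,\beta .$$

Start with $r=0$, and set $r\leftarrow T(r+w_l)$ for $l=\beta,\dots,1$. We have $\|w_l\|_\infty\le R^{17}$. So (2.11) keeps $\|r\|_\infty\le R^{17}$ throughout. By (2.11) again, the final $r$ satisfies

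$$\varphi(r)\equiv\sum_{l}R^{-l}\varphi(w_l)\equiv a\sum_{i,l}c_{i\beta+l}R^{-i\beta-l}\equiv acR^{-J}\equiv\varphi(R^{19}g)\pmod d .$$

*Step 3: divide exactly.* By (2.9), $z=M^{-1}(R^{19}g-r)$ is an integer vector. By (2.8), $\|z\|\le3R^{15/2}<R^8/2$. Since $M$ is invertible modulo $R^8$, (2.10) gives

$$z\equiv\Xi_8(R^{19}g-r)\pmod{R^8}.$$

Thus eight lifting steps determine $z$. Return $x=R^{-6}z$. Then $R^{-13}Mx=g-R^{-19}r$, and so

$$\|Hx-g\|\le R^{-19}\|r\|+2R^{-5}\|x\|\le R^{-3/2}+6R^{-7/2}\le1/R .$$

The three steps use $2\beta+11$ lifting steps and two matrix products. The remaining work consists of the shifts and additions above and $O(1)$ operations on $O(mp)$-bit integers. ∎

The favorable event depends only on $M$, so the right-hand sides may be chosen adaptively. To obtain a Las Vegas solver, we check every residual with one more product. If a check fails, we repeat the presolve with fresh random bits and retry. Outside the favorable event, reconstruction returns $a/d$ in lowest terms, and all steps still run within the same bounds. The expected number of presolves for a given $H$ is at most two.

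### 2.6 Bit Complexity

The algorithm starts from the pair $(\tau I,t_0)$ of Lemma 1. While $t>t_{\rm end}$, it performs the following phase.

1. Presolve the operator (2.4), with $s=\min\{m,n\}$.
2. Run iteration (2.7), applying $\mathcal P$ by means of Theorem 2.
3. Replace $G$ by a rounded Cholesky factor of $X(D_K)$, and replace $t$ by $15t/16$.

It then returns $(X,y,Z)$ from (2.5).

*Proof of Theorem 1.* There are $O(L)$ phases, and $t$ is always dyadic with $O(L)$ bits. We show by induction that $(G,t)$ remains admissible, with $G$ on a fixed grid of mesh $2^{-c_1L}$. By Lemma 1, the norms of $G$, $G^{-1}$ and $\mathcal B$ are $2^{O(L)}$, with constants independent of $c_1$.

*The linear systems.* Multiplying (2.4) by a power of two of size $2^{O(L)}$ gives an integer matrix $H$ with $I\preceq H\preceq2^{O(L)}I$. An exact product with $H$ takes one evaluation each of $\mathcal A$ and $\mathcal A^*$, and two matrix products. Round each right-hand side and scale it to an integer vector. Since $H\succeq I$, the error of a solve is at most its residual. So Theorem 2, with $p=O(L)$, applies $\mathcal P$ to arguments of norm $2^{O(L)}$ with any prescribed error $2^{-O(L)}$.

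*The projection.* The only nontrivial part of $\operatorname{proj}_{\mathcal K}$ is $(Y+|Y|)/2$ for a symmetric $Y$ of norm $2^{O(L)}$. We use the Newton-Schulz iteration

$$Q_0=Y/\nu,\qquad Q_{j+1}=\tfrac12(3Q_j-Q_j^3),$$

where $\nu=2^{O(L)}$ is a power of two with $\nu\ge\|Y\|$. The scalar map is odd and preserves $[0,1]$. On $[0,\frac12]$ it multiplies its argument by at least $11/8$. On $[\frac12,1]$ it multiplies the distance to $1$ by at most $5/8$. Hence $O(L)$ steps bring $YQ_j$ within any prescribed distance $2^{-O(L)}$ of $|Y|$. The matrix map is $8$-Lipschitz in the spectral norm on $\{\|Q\|_2\le2\}$. So $O(L)$ guard bits absorb the rounding errors.

*The inner iteration.* Formula (2.6) needs $O(1)$ applications of $\mathcal P$, $\mathcal B$ and $\mathcal B^*$, and one projection. All these maps are $2^{O(L)}$-Lipschitz. The proof of Lemma 2 bounds each iterate using only the earlier errors, so all arguments have norm $2^{O(L)}$. Thus $O(L)$-bit arithmetic produces a symmetric $D_{k+1}$ on a fixed dyadic grid with $\|e_k\|\le(K+1)^{-2}$. The matrices $W_k$ and $Y_k$ are formed exactly from the last two $D_k$, and have $O(L)$-bit rational entries. Lemma 2 gives $\delta(D_K)\le1/400$.

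*The update.* Apply Proposition 1 and Lemma 1 to an exact factor of $X(D_K)$. They show that its eigenvalues lie between $2^{-O(L)}$ and $2^{O(L)}$. We approximate $X(D_K)$ with one more application of $\mathcal P$. Classical Cholesky factorization with $O(L)$ bits succeeds on this matrix and is backward stable [9, Chapter 10]. After rounding to the grid, we have $G_+$ with

$$\|G_+G_+^T-X(D_K)\|\le2^{O(L)-c_1L}.$$

Now $G_+G_+^T=X(D_+)$, where

$$D_+-D_K=(\mathcal I+\mathcal B^*\mathcal B)\big(G^{-1}(G_+G_+^T-X(D_K))G^{-T}\big).$$

For a large absolute constant $c_1$, this has norm at most $1/600$. Then $\delta(D_+)\le1/200$, and Proposition 1 shows that $(G_+,15t/16)$ is admissible. This completes the induction. The output is correct by Lemma 1.

*The count.* In each phase, the presolves use $O(m)$ products with $H$ in expectation. The $O(n)$ solves use $O(1+m/n)$ products each, for a total of $O(m+n)$.

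Since $m\le n^2$, both $s$ and $m/s$ are $O(n)$. So each rectangular product in Theorem 2 splits into $O(1+m/n)$ products of order $n$, which again gives $O(m+n)$ per phase. The projections use $O(nL)$ products of order $n$. All other work in a phase, including the factorization, takes $\tilde O(m^2+mn^2+n^3)=\tilde O((m+n)n^2)$ bit operations.

Multiplying by the $O(L)$ phases proves Items 1 to 3. At any time we store $O(1)$ matrices of order $n$, $O(n)$ vectors of length $m$, and scalars of total length $O(mL)$. ∎

## 3 Lovász Theta Function Problem

Let $\mathcal G$ be a graph with $n\ge2$ nodes and edge set $\mathcal E$, where $|\mathcal E|=m$. Let $E$ be the matrix of ones. Let $E_{ij}$ have ones in positions $(i,j)$ and $(j,i)$, and zeros elsewhere. The theta number $\vartheta(\mathcal G)$ is the common value of

$$\text{(TN)}\qquad\max\{E\cdot X:\ \operatorname{trace}X=1,\ \ E_{ij}\cdot X=0\ \ (ij\in\mathcal E),\ \ X\succeq0\},$$

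$$\text{(DTN)}\qquad\min\Big\{z:\ Z=zI+\sum_{ij\in\mathcal E}y_{ij}E_{ij}-E\succeq0\Big\}.$$

Here Assumption (A) holds automatically.

**Corollary 1.** *For every graph and every $0<\epsilon<1$, a Las Vegas algorithm finds exactly feasible rational solutions of (TN) and (DTN) with $z-E\cdot X\le\epsilon$. Its expected cost is*

$$(m+n)\,n^{\omega}\log^{O(1)}(n/\epsilon)\ \le\ n^{\omega+2}\log^{O(1)}(n/\epsilon)$$

*bit operations, and it uses $n^3\log^{O(1)}(n/\epsilon)$ bits of storage.*

*Proof.* Both problems are strictly feasible, so they have optimal solutions with zero gap. At such a solution, $1\le z\le n$ and $Z_{ii}=z-1$. Hence $|y_{ij}|=|Z_{ij}+1|\le n$, and (A) holds with $\rho=n^2$. Also $h=1$ and $N=n+2m\le n^2$.

Apply Theorem 1 with $C=-E$ and a tolerance $\epsilon'$. Increasing $z$ by $\epsilon'$ makes the dual solution feasible. For the primal, set the edge entries of $X$ to zero. This changes $X$ by at most $\epsilon'$ in norm. Then add $\epsilon'I$ and divide by the trace. The result is feasible. Both objective values are within $O(n^2\epsilon')$ of $\vartheta(\mathcal G)$, so it suffices to take $\epsilon'$ equal to a small multiple of $\epsilon/n^2$. ∎

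## 4 Comparison and Conclusion

### 4.1 Operation Counts

Table 4.1 gives the exponent of $n$ for the theta problem with about $n^2/4$ edges, the regime tested in [6]. The first four rows count arithmetic operations. The last row counts bit operations.

| Method | Exponent | $\omega=3$ | $\omega=2.372$ | $\omega\downarrow9/4$ |
|---|---|---|---|---|
| Cutting planes [14] | $6$ | 6 | 6 | 6 |
| One factorization per step, e.g. [11] | $2\omega+\frac12$ | 6.5 | 5.244 | 5 |
| Exact conjugate gradients at each step | $\omega+\frac52$ | 5.5 | 4.872 | 4.75 |
| Inverse maintenance [10, 20] | $\max\{2\omega,\frac92\}$ | 6 | 4.744 | 4.5 |
| Corollary 1 | $\omega+2$ | **5** | **4.372** | **4.25** |

Table 4.1: High accuracy exponents, with logarithmic factors omitted

For general sparse SDP, the exponent $4$ is a natural barrier. Consider a sparse integer linear system of order $k$ whose entries and solution are polynomially bounded. Place the unknowns in an off-diagonal block of a matrix of order $n=2\lceil\sqrt k\rceil$, and take $C=0$. The resulting SDP satisfies (A) with $\rho=k^{O(1)}$. An exponent below $4$ would therefore solve such systems in subquadratic time, improving on [13].

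### 4.2 Concluding Remarks

Under Assumption (A), degeneracy does not prevent a matrix-free method from reaching high accuracy with short numbers. The whole SDP costs $\tilde O(m+n)$ Schur complement products. The gain over dense factorization for $m=\Theta(n^2)$ and $N=O(n^2)$ holds even with classical matrix multiplication.

The result is theoretical. The constants are large, and the method has not been implemented. It needs exact evaluations of $\mathcal A$ and $\mathcal A^*$ on short integers, so it makes no claim about floating point Krylov methods. We leave open whether the presolve can be made deterministic, and whether the exponent $\omega+2$ can be lowered to $4$.
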